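# Distributed Bandits and Reinforcement Learning with Differential Privacy: The Price of Exploring in Public

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a server that applies one action per round to a heterogeneous population and learns from $n$ sampled clients, whose privacy it must protect. Li, Zhou and Ji introduced this problem for linear rewards. They found rates resembling those of private supervised learning and asked about nonlinear rewards and reinforcement learning. We show that these settings carry a cost that supervised learning does not have, because exploratory actions depend on private data and are seen by everyone. Suppose there are $k$ actions and one user's model can be surprised at most $d$ times. We give an algorithm whose regret due to privacy is $\tilde O(T\sqrt d\log k/(n\varepsilon))$ under approximate differential privacy and $\tilde O(Td\log k/(n\varepsilon))$ under pure differential privacy. Both bounds are optimal in the worst case. For arbitrary populations of Markov decision processes with $S$ states, the long-horizon minimax regret per episode is $\tilde\Theta(\sqrt{S/n}+S^{3/2}/(n\varepsilon))$, with $S^2$ replacing $S^{3/2}$ under pure privacy. For bandits, we obtain an exponential separation from private supervised learning. Finally, for every reward class, private learning from a population is polynomially equivalent to non-private learning from one user, when both must handle arbitrary action subsets and known costs.

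## 1 Introduction

Many sequential decisions apply to everybody at once: a base station has one configuration, and a retailer has one price list. Li, Zhou and Ji [LZJ22] modeled this as a bandit problem whose reward is a population average, of which the server sees only $n$ sampled users. For $d$-dimensional linear rewards they obtained regret $\tilde O(\sqrt{dT}+T/\sqrt n+d^{3/2}T/(n\varepsilon))$ under differential privacy (DP). The last term is of lower order in $n$, so privacy comes "for free". They suggested that the resemblance to private supervised learning is no accident, and they asked about nonlinear rewards and reinforcement learning (RL).

Linear rewards are special in two ways. An average of linear functions is linear, and one fixed design teaches the server about every user. Neither holds when each user is a Markov decision process (MDP). A mixture of MDPs is not an MDP. Moreover, the policy that reaches a user's unexplored states depends on her private dynamics, and deploying it shows it to everyone. This raises the following question: *how many users does private exploration need when every experiment is public?*

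**Table 1.** Regret per episode for populations of $S$-state MDPs, up to logarithms and capped at 1, under the conditions of Corollary 5.5.

| Privacy | Minimax rate (this paper) | Achievable in supervised learning |
|---|---|---|
| None | $\sqrt{S/n}$ | $\sqrt{S/n}$ |
| $(\varepsilon,\delta)$-DP | $\sqrt{S/n}+S^{3/2}/(n\varepsilon)$ | $\sqrt{S/n}+S/(n\varepsilon)$ |
| $(\varepsilon,0)$-DP | $\sqrt{S/n}+S^{2}/(n\varepsilon)$ | $\sqrt{S/n}+S/(n\varepsilon)$ |

We make the following contributions.

- We give one algorithm for every class in which a single user can recognize what she has not yet learned (Theorem 5.1). It covers classes of bounded eluder dimension and tabular MDPs, and assumes no similarity between users.
- We prove that its privacy term is optimal in the worst case (Theorem 5.4), which yields Table 1. For some reward classes, private supervised learning and non-private bandit learning each need logarithmically many users, while private bandit learning needs polynomially many.
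- We characterize, up to polynomial factors, the reward classes whose subproblems can all be learned privately from a population (Theorem 5.7).
- We show that the local model needs exponentially many users for RL (Theorem 4.2).

## 2 System Model and Problem Formulation

Throughout, $T,k\ge2$, $\varepsilon\in(0,1]$ and $\delta\in[0,1)$. A bar denotes an average over the $n$ clients. The notation $\tilde O$ hides logarithms of all parameters except $k$. We write
$$\Phi(d)\triangleq\min\{d,\sqrt{d\ln(e/\delta)}\},\qquad \Phi(d)\triangleq d\ \text{ if }\delta=0 .$$

### 2.1 Global Reward Maximization

Let $\mathcal D$ be a set of $k$ actions and $\mathcal M$ a known class of local models. A model $M$ assigns to each action $x$ a distribution over observations and a mean reward $f_M(x)\in[0,1]$. A *population* is an arbitrary unknown distribution on $\mathcal M$, with global reward $f(x)=\mathbb E f_M(x)$.

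The server samples $n$ clients independently. Client $u$ has model $M_u$ and mean reward $f_u$. In round $t$ the server plays $x_t$, and each client receives an independent observation from $M_u(x_t)$. The regret is
$$R(T)\triangleq T\max_x f(x)-\sum_{t=1}^Tf(x_t).$$

We consider two instances.

**Reward classes.** Each $f_u$ lies in a known class $\mathcal F\subseteq[0,1]^{\mathcal D}$. The client observes $f_u(x_t)$ plus 1-sub-Gaussian noise.

**MDPs.** There are $A\ge2$ actions and $S\ge 2$ states in total, arranged in $H$ known layers. The first layer is a single start state. Each user has her own transitions and her own rewards in $[0,1]$, and the expected return from any state is at most 1. A round is an episode, and $\mathcal D$ is the set of deterministic Markov policies, so $k=A^S$. A client observes her own trajectory and rewards.

### 2.2 Data Privacy

A client's data is the table of the observations she would make for each round and action. As in [LZJ22], the whole action sequence is public.

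**Definition 2.1.** An algorithm is $(\varepsilon,\delta)$-DP if, whenever one client's table is replaced by any other, the two laws $P,P'$ of $(x_1,\dots,x_T)$ satisfy $P(Z)\le e^\varepsilon P'(Z)+\delta$ for every event $Z$.

Clients may stay for all $T$ rounds. Our lower bounds therefore also cover algorithms that recruit fresh clients in each phase.

## 3 Algorithm Design

### 3.1 Key Challenges

First, the global reward need not belong to the class, so the server cannot fit one model to averaged feedback. Second, an action may be informative for only a small fraction of the clients. Many such actions must be found, and selecting them one by one leads to a long privacy composition. Third, exploratory actions must be nearly optimal if the regret is to grow as $\sqrt T$.

**Main ideas.** Each client learns her own model. The server draws an entire *list* of actions with one call to the exponential mechanism. A client scores a list by its estimated reward, plus a bonus if some entry would teach her something. Her score is bounded however long the list is. We only need the sampled list to be nearly optimal under replacing a single entry, and this already forces it to be both rewarding and informative.

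### 3.2 Local Learners

The following is a batched form of "knows what it knows" learning [LLW08]. Let $\beta\triangleq1/(nT^2)$.

**Definition 3.1.** Let $d\ge1$ be an integer and $\Gamma\ge1$. The class $\mathcal M$ is *$(d,\Gamma)$-explorable* if for every tolerance $w\in[1/T,1]$ there is a deterministic procedure, run by a client on her own observations, with the following guarantee.

At most $T$ rounds are divided into phases. Each phase starts with a list of actions, which may depend on the past, and each entry is played $\lceil\Gamma/w^2\rceil$ times. Initially and after each phase, the procedure outputs a set $N\subseteq\mathcal D$ of *unknown* actions and an estimate $\hat f:\mathcal D\to[0,1]$. For every $M\in\mathcal M$, with probability at least $1-\beta$:

1. every output satisfies $|\hat f(x)-f_M(x)|\le w$ for all $x\notin N$;
2. at most $d$ phases have a list containing an action that was unknown at the start of that phase.

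We may assume that $N$ only shrinks, by intersecting it with the earlier sets and keeping the earlier estimates.

### 3.3 Differentially Private Distributed Gibbs Design (DP-DGD)

Put $d_T\triangleq3d\log_2T$ and
$$\tau_0\triangleq\log_2T\cdot\max\left\{24\sqrt{\frac{d\Gamma}{T}},\ \frac{576\,\Phi(d_T)\ln(kT^2)}{n\varepsilon}\right\}.\tag{1}$$
If $\tau_0>1/2$, the algorithm plays a fixed action $\hat x$ throughout. Otherwise let $L$ be the largest integer with $2^{-L}\ge\tau_0$, so that $1\le L\le\log_2T$. Set
$$K\triangleq64L2^L,\qquad\lambda\triangleq K\ln(kT^2).$$

**Algorithm 1 (DP-DGD).**

1. Sample $n$ clients. Each sets $g_u\equiv1/2$.
2. For stages $l=1,\dots,L$, let $w=2^{-l}$ and $J=Kw$.
   - Each client starts a new local learner $(N_u,\hat f_u)$ with tolerance $w$.
   - Run $2d$ phases. In each phase, client $u$ scores every list $X=(x_1,\dots,x_J)\in\mathcal D^J$ by
   $$\psi_u(X)=\frac1J\sum_{j=1}^Jg_u(x_j)+w\cdot\mathbf 1\{\text{some }x_j\in N_u\}.$$
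   The server draws $X$ with probability proportional to $\exp(\lambda\bar\psi(X))$ and plays each entry $\lceil\Gamma/w^2\rceil$ times. The local learners then update.
   - At the end of the stage, each client sets $g_u(x)=\hat f_u(x)$ for all $x\notin N_u$.
3. Draw $\hat x$ with probability proportional to $\exp(\lambda\bar g(\hat x))$ and play it in all remaining rounds.

## 4 Privacy under Different DP Models

### 4.1 The Central Model

We use two standard facts.

- If each client's score lies in $[0,b]$, then sampling proportionally to $\exp(\lambda\cdot\text{average score})$ is $(2\lambda b/n,0)$-DP [MT07].
- An adaptive composition of $m$ mechanisms, each $(\varepsilon_0,0)$-DP, is $(m\varepsilon_0,0)$-DP. It is also $(\varepsilon_0\sqrt{2m\ln(1/\delta)}+m\varepsilon_0(e^{\varepsilon_0}-1),\delta)$-DP [DRV10].

In particular, the composition is $(\varepsilon,\delta)$-DP whenever
$$\varepsilon_0\le\varepsilon/(3\Phi(m)).\tag{2}$$

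**Theorem 4.1.** DP-DGD is $(\varepsilon,\delta)$-DP.

*Proof.* Given the earlier draws, a client's score depends only on her own table and lies in $[0,3/2]$. Each draw is therefore $(3\lambda/n,0)$-DP. There are $2dL+1\le d_T$ draws, and (1) gives $3\lambda/n\le\varepsilon/(3\Phi(d_T))$. The actions are a function of the draws. ∎

### 4.2 The Local Model

In the local model the server sees only the clients' messages. An algorithm is $\varepsilon$-LDP if, for fixed server messages and actions, changing a client's table changes the probability of any sequence of her replies by a factor of at most $e^\varepsilon$. For linear rewards, local privacy costs only a polynomial factor [LZJ22]. For RL the cost is exponential.

**Theorem 4.2.** Let $H\ge3$, $S\ge2H$ and $n\le2^{(H-1)/2}/(8\varepsilon)$. Every $\varepsilon$-LDP algorithm has $\mathbb E[R(T)]\ge T/4$ on some population of MDPs.

The proof, in Appendix C.4, embeds the parity problem of [KLN+11].

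## 5 Main Results

**Theorem 5.1 (DP-DGD).** If $\mathcal M$ is $(d,\Gamma)$-explorable, then for every population
$$\mathbb E[R(T)]=O\left(\sqrt{d\Gamma T}\log T+T\sqrt{\frac{\log k}{n}}+\frac{T\,\Phi(d_T)\log(kT)\log T}{n\varepsilon}\right).$$
Moreover, $\mathbb E[\max f-f(\hat x)]$ is at most this bound divided by $T$.

*Proof sketch.* Deleting a random entry of a list loses the bonus of at most a $1/J$ fraction of the clients on average. Hence a list that is stable under replacements cannot leave a good action unknown to many clients to whom it teaches nothing. Each client is taught at most $d$ times, so after $2d$ phases every good action is known to most clients. Induction over the stages turns this into an error bound for $\bar g$. Appendix A gives the full proof.

The next two theorems follow by constructing local learners (Appendix B).

**Theorem 5.2 (Reward classes).** If $\mathcal F$ has eluder dimension [RV13] at most $d$ at scale $1/T$, then DP-DGD achieves
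$$\mathbb E[R(T)]=\tilde O\left(d\sqrt T+T\sqrt{\frac{\log k}{n}}+\frac{T\,\Phi(d)\log k}{n\varepsilon}\right).$$

**Theorem 5.3 (MDPs).** For populations of MDPs, each of the following expected regrets is achieved by an $(\varepsilon,\delta)$-DP algorithm:
$$\text{(i)}\quad\tilde O\left(\sqrt{S^3A^2H^3T}+T\sqrt{\frac Sn}+\frac{TS\,\Phi(SA)}{n\varepsilon}\right),$$
$$\text{(ii)}\quad\tilde O\left(S^4AH^3n+T\sqrt{\frac Sn}+\frac{TS\,\Phi(S)}{n\varepsilon}\right).$$

We now turn to lower bounds, which hold for all private algorithms. Let $a=1$ if $\delta=0$ and $a=1/2$ if $\delta>0$. The proofs are in Appendix C.

**Theorem 5.4 (Lower bounds).**

(i) Let $B\ge1$ be an integer and $\delta\le\varepsilon/\sqrt B$. There is a reward class with $k\le32BT$ actions that is $(O(B\log T),\tilde O(1))$-explorable, on which every $(\varepsilon,\delta)$-DP algorithm has, for some population,
$$\mathbb E[R(T)]\ge\frac T2\min\left\{1,\frac{B^{a}}{70n\varepsilon}\right\}.$$

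(ii) Let $\log_2(ST)+7\le H\le S/8$ and $\delta\le\varepsilon/\sqrt S$. For a suitable choice of layer sizes, every $(\varepsilon,\delta)$-DP algorithm has, for some population of deterministic MDPs,
$$\mathbb E[R(T)]=\tilde\Omega\left(T\min\left\{1,\sqrt{\frac Sn}+\frac{S^{1+a}}{n\varepsilon}\right\}\right).$$

Theorems 5.3(ii) and 5.4(ii) together determine the minimax rate.

**Corollary 5.5.** Under the conditions of Theorem 5.4(ii), and for $T\ge S^4AH^3n^{3/2}$, the minimax regret over populations of MDPs is
$$\tilde\Theta\left(T\min\left\{1,\sqrt{S/n}+S^{1+a}/(n\varepsilon)\right\}\right).$$

The non-private row of Table 1 follows in the same way: drop the second term of (1), and note that the lower bound $\sqrt{S/n}$ does not use privacy.

**Remark 5.6 (Optimality).** Theorem 5.4(i) shows that the factor $\Phi(d)$ is needed even when $\log k$ is logarithmic. Part (ii), where $d$ and $\log k$ are both about $S$ for $A=2$, shows that it must multiply $\log k$. These are worst-case statements, and particular classes can be easier.

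Our last theorem needs no structural assumption. Fix $\mathcal F\subseteq[0,1]^{\mathcal D}$ with standard Gaussian noise. A *subproblem* is a nonempty set $\mathcal D'\subseteq\mathcal D$ with a known cost $c:\mathcal D'\to[0,1]$. Only actions in $\mathcal D'$ may be played, and the goal is to return a maximizer of $f-c$. Let $Q(\gamma)$ be the least $Q\ge1$ such that every subproblem has a non-private, single-user, $Q$-round algorithm that returns a $\gamma$-maximizer with probability at least $2/3$ for every $f\in\mathcal F$.

**Theorem 5.7 (Characterization).** Let $\gamma\in(0,1]$, $\delta>0$ and $Q=Q(\gamma)$. Every subproblem has an $(\varepsilon,\delta)$-DP algorithm that, for every population on $\mathcal F$, returns a $21\gamma$-maximizer with probability at least $2/3$, using
$$n=\tilde O\left(\frac{\sqrt Q\,\log^{3/2}k}{\gamma^{5/2}\varepsilon}\right)\text{ clients and }\ T=\tilde O\left(\frac{Q^2\log k}{\gamma^5}\right)\text{ rounds.}$$
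Conversely, if $n$ clients and $T$ rounds suffice for accuracy $\gamma$ on every subproblem and population, then $Q(\gamma)\le nT$.

The proof is in Appendix D.

## 6 Discussion

### 6.1 On Achieving Privacy "for Free"

With $n=T^\alpha$ clients, Theorem 5.1 has a sampling term of order $T^{1-\alpha/2}$ and a privacy term of order $T^{1-\alpha}/\varepsilon$. The phenomenon found in [LZJ22] thus extends to every explorable class, and to pure DP. For MDPs, Corollary 5.5 locates the threshold up to logarithms. Privacy is free once $n\gtrsim S^2/\varepsilon^2$ under approximate DP, and once $n\gtrsim S^3/\varepsilon^2$ under pure DP.

### 6.2 Connection with Supervised Learning

A supervised learner is handed $f_1,\dots,f_n$ and releases one action. The exponential mechanism then has error $O(\sqrt{\log k/n}+\log k/(n\varepsilon))$, which gives the last column of Table 1.

Consider constant accuracy on the class of Theorem 5.4(i), with $T=B^2$ and $B$ large. Private supervised learning needs $O(\log B/\varepsilon)$ users. Non-private bandit learning needs $O(\log B)$ users, by DP-DGD without the second term of (1). Private bandit learning needs $\Omega(\sqrt B/\varepsilon)$ users. So the analogy with supervised learning predicts the dependence on $n$ and $\varepsilon$, but it can underestimate the number of users exponentially.

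## 7 Related Work

**Learning from a sampled population.** The closest works are [LZJ22] and its kernelized sequel [LZJ23]. Both assume that the global reward lies in a known linear space, and both fit it to averaged feedback. To our knowledge, no earlier private guarantee covers general classes or MDPs in this model.

**Private RL and user-level privacy.** Private RL has mainly been studied for one environment with a new user in each episode [VBKW20, QW23], recently with general function approximation [HZ26]. User-level private federated bandits [HZM+23] let clients take their own actions and share one parameter.

**Latent MDPs.** If an unobserved MDP is redrawn in every episode, learning can need exponentially many episodes in the number of mixture components [KECM21]. Our bounds do not depend on that number, because a client's MDP persists across episodes. Non-private learning from sampled MDPs is studied in [YCWD23].

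**Public intermediate outputs.** Private selection among many candidate runs is cheap when the losing runs are hidden [LT19]. Menart and Nikolov [MN25] prove lower bounds on the running time of convex optimization through private oracles. Our lower bounds concern the number of users and allow arbitrary hidden computation.

**Techniques.** Using the exponential mechanism for coverage goes back to private set cover [GLM+10, GKK+24]. Our MDP learner uses the simulation lemma [KS02]. The lower bounds combine combination locks with Tardos's arcsine prior [Tar03], fingerprinting [BUV14, DSS+15] and packing [HT10]. Theorem 5.7 uses a one-sided version of the star number [HY15, FRSX21].

## 8 Conclusion

We determined the worst-case privacy cost of learning one public decision for a heterogeneous population, for bandits and for RL. Relative to supervised learning, exploration multiplies this cost by $\sqrt d$ under approximate DP and by $d$ under pure DP.

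Several questions remain. Our algorithms are not computationally efficient, and we have not optimized the terms that do not decrease with $n$. They also use a trusted server. The general simulation of [BEGI25] suggests a route to the shuffle model, which we have not analyzed.

## Appendix A: Proof of Theorem 5.1

If $\tau_0>1/2$, every gap is at most $2\tau_0$ and the theorem is immediate. Otherwise write $w_l=2^{-l}$, $\tau=2^{-L}\in[\tau_0,2\tau_0)$ and $\Delta(x)=\max\bar f-\bar f(x)$.

**1) Length of the stages.** Stage $l$ lasts at most
$$2d\cdot Kw_l\cdot2\Gamma/w_l^2=4dK\Gamma/w_l\tag{3}$$
rounds. The total is at most $8dK\Gamma/\tau=512Ld\Gamma/\tau^2$, which is less than $T$ by (1).

**2) The good event.** Let $X^{j\to x}$ be the list $X$ with its $j$-th entry replaced by $x$. Given the past and the other entries, $x_j$ has law proportional to $\exp(\lambda\bar\psi(X^{j\to x}))$. So with probability at least $1-ke^{-\lambda/K}=1-T^{-2}$,
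$$\bar\psi(X)\ge\bar\psi(X^{j\to x})-1/K\quad\text{for all }x.\tag{4}$$
Likewise $\bar g(\hat x)\ge\max\bar g-1/K$ with probability at least $1-T^{-2}$.

At most $T$ entries are drawn, counting $\hat x$. Hence, with probability at least $1-2/T$, all these inequalities hold and all $nL$ local learners succeed. We work on this event.

**3) One phase.** Fix a phase with tolerance $w$ and list $X$. Let $\rho(x)$ be the fraction of clients for whom $x$ is unknown but no entry of $X$ is. Let $b_j$ be the fraction for whom position $j$ is the only one holding an unknown action. Then $\sum_jb_j\le1$.

Replacing $x_j$ by $x$ removes the bonus from at most a fraction $b_j$ of the clients and gives it to a fraction $\rho(x)$. Multiplying (4) by $J=Kw$ therefore gives
$$\bar g(x)+wJ\rho(x)\le\bar g(x_j)+wJb_j+w .$$
Averaging over $j$,
$$\bar g(x)+Kw^2\rho(x)\le\frac1J\sum_j\bar g(x_j)+2w\quad\text{for all }x.\tag{5}$$

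**4) Induction over stages.** We claim that for $l=1,\dots,L+1$, after $l-1$ stages,
$$|\bar g(x)-\bar f(x)|\le3w_l+\Delta(x)/2\quad\text{for all }x.\tag{6}$$
This is trivial for $l=1$. Suppose it holds for indices up to $l\le L$. The functions $g_u$ are fixed during a stage, so in every phase of stage $l$ we may substitute (6) into (5):
$$\frac1{2J}\sum_j\Delta(x_j)+Kw_l^2\rho(x)\le8w_l+\tfrac32\Delta(x).\tag{7}$$

Let $p_l(x)$ be the fraction of clients for whom $x$ is unknown at the end of stage $l$. For such a client, $x$ was unknown in all $2d$ phases, and at most $d$ of the lists contained an action unknown to her. She is therefore counted in $\rho(x)$ in at least $d$ phases. Summing (7) over the phases gives
$$p_l(x)\le\frac{16w_l+3\Delta(x)}{Kw_l^2}.\tag{8}$$
The same bound holds for the earlier stages.

Fix $u$ and $x$. Let $i\le l$ be the last stage at whose end $x$ was known to $u$, with $i=0$ if there is none. After stage $l$ we have $|g_u(x)-f_u(x)|\le w_i$. If $i<l$, then $w_i=2w_{i+1}$ and $x$ was unknown to $u$ at the end of stage $i+1$. Averaging over $u$ and using (8),
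$$|\bar g(x)-\bar f(x)|\le w_l+\sum_{i=1}^l2w_ip_i(x)\le w_l+\frac{32L}K+\frac{12\cdot2^L}{K}\Delta(x).$$
Since $32L/K=\tau/2\le w_{l+1}$ and $12\cdot2^L/K\le1/2$, this proves (6) for $l+1$.

**5) Total regret.** Take $x$ with $\Delta(x)=0$ in (7). The average gap in stage $l$ is then at most $16w_l$. By (3) and (1), the gaps in all stages sum to at most
$$64LdK\Gamma=4096L^2d\Gamma/\tau\le8T\tau .$$
For the final action, (6) with $l=L+1$ gives $\Delta(\hat x)/2\le3\tau+1/K\le4\tau$. Thus $\sum_t\Delta(x_t)\le16T\tau$ on the good event.

Finally, Hoeffding's lemma gives $\mathbb E\max_x|\bar f(x)-f(x)|\le\sqrt{\ln(2k)/(2n)}$. Therefore
$$\mathbb E[R(T)]\le32T\tau_0+2+T\sqrt{2\ln(2k)/n},$$
and the same bound divided by $T$ holds for $\hat x$. ∎

## Appendix B: Local Learners

### B.1 Proof of Theorem 5.2

For $\kappa\ge1$, let $\dim_\kappa(\mathcal F)$ be the largest $m$ for which there exist $w\in[1/T,1]$, actions $x_1,\dots,x_m$ and functions $\phi_0,\dots,\phi_m\in\mathcal F$ with
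$$|\phi_i(x_i)-\phi_0(x_i)|>w,\qquad|\phi_i(x_j)-\phi_0(x_j)|\le w/\kappa\quad(j<i).\tag{9}$$

**Lemma B.1.** If $\dim_\kappa(\mathcal F)\le d$, then $\mathcal F$ is $(d,8\kappa^2\ln(2T/\beta))$-explorable.

*Proof.* With probability at least $1-\beta$, the empirical mean of every list entry is within $w/(2\kappa)$ of its true value. Let $V$ be the set of functions in $\mathcal F$ within $w/(2\kappa)$ of all empirical means so far, so that $f_u\in V$. Declare $x$ unknown if the values of $V$ at $x$ span more than $2w$, and let $\hat f(x)$ be the midpoint of their range. If $V$ is empty, output anything.

Property 1 is immediate. If $x$ is unknown, some $\phi\in V$ differs from $f_u$ by more than $w$ at $x$, and by at most $w/\kappa$ on all earlier lists. Choosing one unknown entry from each phase that has one gives a sequence as in (9) with $\phi_0=f_u$. This proves property 2. ∎

The eluder dimension at scale $1/T$ is the greatest length of a sequence such that, for some $w\ge1/T$, each element has two functions differing on it by more than $w$ and differing on its predecessors by at most $w$ in Euclidean norm. A sequence of length $d+1$ satisfying (9) with $\kappa=\sqrt d$ would be such a sequence. Hence $\dim_{\sqrt d}(\mathcal F)\le d$, and Theorem 5.1 applies with $\Gamma=\tilde O(d)$. ∎

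### B.2 Proof of Theorem 5.3

**Part (i).** For a pair $z=(s,a)$, let $\nu(z)$ be the largest power of two not exceeding its number of visits, or 0 if it is unvisited. Estimate the mean reward $\hat r(z)$ and the transition law $\hat P(z)$ from the first $\nu(z)$ visits, choosing them arbitrarily if $\nu(z)=0$. Put
$$e(z)=\min\left\{2,\sqrt{C/\max(\nu(z),1)}\right\}.$$

The empirical law of $\nu$ samples has expected total variation error at most $\frac12\sqrt{S/\nu}$. By the Hoeffding and McDiarmid inequalities and a union bound, there is $C=O(S+\log(SAT/\beta))$ with $C\ge4$ such that, with probability at least $1-\beta/2$, at all times
$$|r(z)-\hat r(z)|+\mathrm{TV}(P(z),\hat P(z))\le e(z)\quad\text{for all }z.$$

Let $W(\pi)$ and $\hat W(\pi)$ be the expected sums of $e$ along an episode of $\pi$ in the true and estimated MDPs. Declare $\pi$ unknown if $\hat W(\pi)>w$, and let $\hat f(\pi)$ be its estimated value, clipped to $[0,1]$. The value-difference identity at the start state reads
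$$V^\pi-\hat V^\pi=\hat{\mathbb E}^\pi\sum_{h}\left[(r-\hat r)(z_h)+(P-\hat P)(z_h)\cdot V^\pi\right].$$
Since true values lie in $[0,1]$, it gives $|V^\pi-\hat V^\pi|\le\hat W(\pi)$. This is property 1.

Apply the same identity with the two MDPs exchanged and with reward $e$, whose values lie in $[0,2H]$. It gives $\hat W\le W+2HW\le3HW$. So an unknown $\pi$ has $W(\pi)>w/(3H)$.

Let $\mu(z)$ be the probability that $\pi$ visits $z$. Cauchy–Schwarz gives $W(\pi)^2\le H\sum_z\mu(z)e(z)^2$. Hence some pair satisfies
$$\mu(z)\ge\frac{w^2\max(\nu(z),1)}{9CH^3SA}.\tag{10}$$
Take $\Gamma=72CH^3SA\ln(2T/\beta)$. If $\pi$ is in the list, its episodes visit $z$ at least $8\max(\nu(z),1)\ln(2T/\beta)$ times in expectation. By a Chernoff bound, with probability at least $1-\beta/(2T)$ they visit it at least $\max(\nu(z),1)$ times, and then $\nu(z)$ increases.

Each $\nu(z)$ increases at most $1+\log_2T$ times. A union bound over phases gives property 2 with $d=\tilde O(SA)$. Theorem 5.1 with $\Gamma=\tilde O(S^2AH^3)$ and $\log k=S\log A$ proves (i).

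**Part (ii).** Define an auxiliary problem in which one round of "playing $\pi$" consists of $SA$ episodes. For each $(s,a)$, one episode uses $\pi$ with its action at $s$ set to $a$. Because the MDP is layered, this episode visits $(s,a)$ with the probability $\mu(s)$ that $\pi$ visits $s$.

Use the learner above, but define $\nu(s)$ from the smallest visit count among the pairs $(s,a)$, and use it for every $a$. Then (10) holds for some state, with $S$ in place of $SA$. The Chernoff bound and a union bound over $a$ show that $\nu(s)$ increases. So the auxiliary problem is $(\tilde O(S),\tilde O(S^2H^3))$-explorable.

Run DP-DGD on it for $T'=S^3H^3n$ rounds, and then play $\hat x$ in all remaining episodes. The deployed policies are a function of the private draws. The first part costs at most $SAT'$, and by Theorem 5.1 the expected gap of $\hat x$ is $\tilde O(\sqrt{S/n}+S\Phi(S)/(n\varepsilon))$. ∎

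## Appendix C: Lower Bounds

### C.1 Locks Cannot Be Opened Privately

Both parts of Theorem 5.4 use the following random population, with $G$ groups and $B$ lanes. Put
$$\ell=\lceil\log_2(16T)\rceil,\qquad p=\min\{1,GB^a/(70n\varepsilon)\}.$$
Each action *enters* at most one string from $\{0,1\}^\ell$ in each lane.

Each group $i$ has independent uniform keys $c_{iv}\in\{0,1\}^\ell$, one for each lane $v$, and a uniform prize lane $v_i$. It also has rates $q_{iv}$, with $q_{iv_i}=1$. If $\delta=0$, all rates equal 1. If $\delta>0$, the other rates are independent with density $1/(\pi\sqrt{q(1-q)})$.

A user is *idle* with probability $1-p$. Otherwise she joins a uniform group $i$ and draws independent bits $z_{uv}\sim\mathrm{Ber}(q_{iv})$. In both applications the observations are deterministic and have two properties.

- **(P1)** A user's observations depend on $c_{iv}$ only if she is in group $i$ and $z_{uv}=1$. They depend on the rates only through her bits.
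- **(P2)** The prize of group $i$ can be removed, after which no observation depends on $v_i$ given the bits. Removing it changes observations only at actions that enter $c_{iv_i}$ in lane $v_i$.

**Lemma C.1.** Let $\delta\le\varepsilon/\sqrt B$. For every $(\varepsilon,\delta)$-DP algorithm and every group $i$, the probability that $c_{iv_i}$ is ever entered in lane $v_i$ is at most $1/4$.

*Proof.* Condition on the set $I$ of clients in group $i$ and on everything concerning the other groups. Drop the index $i$, and note that $\mathbb E|I|=np/G$.

By (P2), the runs with and without the prize coincide until the prize key is first entered. So we may remove the prize. Let $Z_v$ indicate that $c_v$ is ever entered in lane $v$.

*Case $\delta=0$.* The prize lane is now independent of the run, so the probability in question is $\frac1B\mathbb E\sum_vZ_v$.

Suppose first that the clients in $I$ are replaced by idle ones. The actions are then independent of the keys. Given the actions, the $Z_v$ are independent with means at most $T2^{-\ell}\le1/16$, so $\mathbb E\exp(\sum_vZ_v)\le e^{B/8}$.

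By group privacy, the real run satisfies $\mathbb E\exp(\sum_vZ_v)\le e^{\varepsilon|I|+B/8}$. Jensen's inequality and averaging over $I$ bound the probability by $1/8+\varepsilon np/(GB)\le1/4$.

*Case $\delta>0$.* Consider the prize-free experiment in which all $B$ rates have the arcsine density. Let $h_v(q)$ be the value of $\mathbb EZ_v$ when the rate of lane $v$ is set to $q$. The probability in question is $\frac1B\sum_vh_v(1)$. By (P1), $h_v(0)\le T2^{-\ell}\le1/16$.

The function $h_v$ is a polynomial, and differentiating the Bernoulli likelihood gives
$$h_v'(q)=\mathbb E\left[Z_v\sum_{u\in I}\frac{z_{uv}-q}{q(1-q)}\ \middle|\ q_v=q\right].$$
Put $\zeta_{uv}=(z_{uv}-q_v)/\sqrt{q_v(1-q_v)}$ and $Y_u=\sum_vZ_v\zeta_{uv}$. Integrating over $q$,
$$\sum_v\big(h_v(1)-h_v(0)\big)=\pi\sum_{u\in I}\mathbb EY_u.\tag{11}$$

Fix $u\in I$. Let $Z'$ come from the run in which her bits are replaced by an independent copy with the same rates, and let $Y_u'=\sum_vZ'_v\zeta_{uv}$. Given the rates and $Z'$, the $\zeta_{uv}$ are independent with mean 0 and variance 1. So $\mathbb EY_u'=0$ and $\mathbb E|Y_u'|\le\sqrt B$.

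Now condition on the rates, the keys and all bits, including the copy. Then $Y_u$ and $Y_u'$ are the same function of the action sequence, evaluated on neighboring inputs. This function is bounded in absolute value by $\sum_v|\zeta_{uv}|$, whose mean is at most $B$. Applying Definition 2.1 to its positive and negative parts and averaging,
$$\mathbb EY_u\le\mathbb EY_u'+(e^\varepsilon-1)\mathbb E|Y_u'|+2\delta B\le4\varepsilon\sqrt B.$$
By (11) and averaging over $I$, the probability is at most
$$\frac1{16}+\frac{4\pi\varepsilon np}{G\sqrt B}\le\frac1{16}+\frac{4\pi}{70}<\frac14.\qquad∎$$

### C.2 Proof of Theorem 5.4(i)

Let $\mathcal D=[B]\times\{0,1\}^\ell$, where $(v,y)$ enters $y$ in lane $v$. Write $\mathrm{pre}(y,c)$ for the length of the longest common prefix of $y$ and $c$. Let $\mathcal F$ consist of the functions
$$\phi(v,y)=z_v\left(\frac{\mathrm{pre}(y,c_v)}{8\ell}+\frac78\,\omega_v\mathbf 1\{y=c_v\}\right),\qquad z_v,\omega_v\in\{0,1\},\quad c_v\in\{0,1\}^\ell .$$

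**Explorability.** All values are multiples of $1/(8\ell)$. With $\kappa=9\ell$, condition (9) therefore forces $\phi_i$ to equal $\phi_0$ on all earlier actions. We count the actions of such a sequence in one lane $v$.

- If $\phi_0(v,y)=0$, then every function that agrees at $(v,y)$ vanishes on all strings in lane $v$ with the same first bit as $y$. So a lane where $\phi_0$ has $z_v=0$ contributes at most two actions.
- Suppose $\phi_0$ has $z_v=1$ and $\mathrm{pre}(y,c_v)=j$. Then every function that agrees at $(v,y)$ also agrees at all $(v,y')$ with $\mathrm{pre}(y',c_v)\le j$. For $j=0$ this is the previous observation. For $0<j<\ell$, the value determines $z_v$ and the first $j+1$ bits of $c_v$. For $j=\ell$, it determines the lane. So prefix lengths strictly increase, and the lane contributes at most $\ell+1$ actions.

Thus $\dim_{9\ell}(\mathcal F)\le B(\ell+1)$, and Lemma B.1 applies.

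**Regret.** Use the population of Appendix C.1 with $G=1$ and no noise. Idle users have the zero function, and $\omega_v=1$ only in the prize lane. Properties (P1) and (P2) hold, and the optimal global reward is $p$. By Lemma C.1, the expected global reward in each round is at most $p/8+(7/8)(p/4)<p/2$. So the expected regret, averaged over populations, is at least $pT/2$. ∎

### C.3 Proof of Theorem 5.4(ii)

We use two actions, 0 and 1, and let any others duplicate action 1. Surplus states are unreachable.

**The privacy term.** Let $h=\lceil\log_2S\rceil+\ell$, so that $h<H$. Let $B=2^b$ be the largest power of two with $B\le S/(4h)$, and let $G=\lfloor B/(4(b+1))\rfloor+1$.

The start state is followed by $b$ routing layers and then $\ell$ lock layers, each with $B$ states labeled by $\{0,1\}^b$. Every layer after the first also has a dead state, which leads only to dead states and gives no reward. Any remaining layers contain only a dead state. This uses at most $H+hB\le S$ states.

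Each group $i$ has an independent uniform label $s_i\in\{0,1\}^b$. Idle users move from the start to the dead state. A user $u$ of group $i$ moves as follows.

1. She goes from the start to label $s_i$ in the first routing layer.
2. In routing layer $j$, the action overwrites bit $j$ of her label. Her label after the last routing layer is her lane $v$.
3. In lock layer $j$, she survives and keeps label $v$ if $z_{uv}=1$ and the action equals bit $j$ of $c_{iv}$. Otherwise she dies.
4. She earns 1 if she survives the last lock step and $v=v_i$. All other rewards are 0.

A policy enters in lane $v$ the string of its actions at the $\ell$ lock states labeled $v$. For any fixed labels $s_i$, properties (P1) and (P2) hold. By Lemma C.1, the expected global reward in each episode is at most $p/4$.

For the optimum, consider the route from $s_i$ to $v_i$. After $j$ steps, its label consists of the first $j$ bits of $v_i$ and the last $b-j$ bits of $s_i$. This label is uniform and independent across groups. So the route meets another group's route with probability at most $(G-1)(b+1)/B\le1/4$.

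One Markov policy can follow all routes that meet no other route and enter the correct keys at their ends. Every member of these groups then earns 1, because $q_{iv_i}=1$. The expected optimal value is therefore at least $3p/4$, and the expected regret is at least $pT/2$. Since $GB^a=\Omega(S^{1+a}/h^{2+a})$, this gives the privacy term.

**The sampling term.** Put $m=\lfloor S/2\rfloor$ states in the second layer. Let $\gamma=\min\{1/4,\sqrt{m/n}/8\}$ and draw $\sigma\in\{\pm1\}^m$ uniformly. Each user has a uniform state $i$, to which she always moves, and a bit with mean $1/2+\gamma\sigma_i$. She earns 1 if the action at $i$ equals her bit.

Flipping $\sigma_i$ changes the law of the $n$ clients by at most $16\gamma^2n/m\le1/4$ in KL divergence, and hence by at most $1/2$ in total variation. So in each episode the action at $i$ is wrong with probability at least $1/4$, at a cost of $2\gamma/m$. The expected regret is at least $\gamma T/2$.

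Taking the larger of the two bounds proves the theorem. ∎

### C.4 Proof of Theorem 4.2

Let $m=H-1$ and draw $\theta\in\mathbb F_2^m$ uniformly. A user has independent uniform $v,\xi\in\mathbb F_2^m$ and the bit $y=\langle v,\theta\rangle$. After the start there are $m$ layers with states $\{0,1\}$. If her actions in these layers are $o_1,\dots,o_m\in\mathbb F_2$, her state in the $j$-th of them is $\xi_j+\sum_{i<j}v_io_i$. She earns 1 at the last step if $\langle v,o\rangle=y$.

Over the population, the sequence of states is uniform and independent of $v$. So a policy $\pi$ induces a law on $o$ that does not depend on $v$ or $\theta$, and $f(\pi)=\frac12+\frac12\mathbb P_\pi(o=\theta)$. The optimal value is 1.

Let $P_0$ be the law of a user whose bit $y$ is uniform instead. The true law has density $1+\chi_\theta$ with respect to $P_0$, where $\chi_\theta=(-1)^{y+\langle v,\theta\rangle}$. These functions are orthonormal and have mean zero under $P_0$.

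Fix a transcript, including the actions. Let $\Lambda_u$ be the probability of client $u$'s replies, viewed as a function of her data. The likelihood ratio of the transcript is $\prod_u(1+t_{u\theta})$, where $t_{u\theta}=\mathbb E_0[\Lambda_u\chi_\theta]/\mathbb E_0[\Lambda_u]\in[-1,1]$. Local privacy and Bessel's inequality give $\sum_\theta t_{u\theta}^2\le(e^\varepsilon-1)^2\le4\varepsilon^2$.

Since $1-\prod_u(1+t_{u\theta})\le\sum_u|t_{u\theta}|$, the total variation distance between the two transcript laws, averaged over $\theta$, is at most $2n\varepsilon2^{-m/2}\le1/4$. Under $P_0$ the transcript is independent of $\theta$. The expected regret is therefore at least $\frac T2(1-2^{-m}-\frac14)\ge T/4$. ∎

## Appendix D: Proof of Theorem 5.7

For the converse, a single user can simulate $n$ identical clients by repeating each action $n$ times.

For the forward direction, put $s=16Q$ and $\eta=\min\{\gamma,1/(4\sqrt Q)\}$.

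**1) There is no large star.** We claim that there are no $x_1,\dots,x_s\in\mathcal D$ and $\phi_0,\dots,\phi_s\in\mathcal F$ with
$$\phi_i(x_i)>\phi_0(x_i)+2\gamma,\qquad|\phi_i(x_j)-\phi_0(x_j)|\le\eta\quad(j\ne i).$$
Such actions would be distinct. In the subproblem $\{x_1,\dots,x_s\}$ with cost $\phi_0$, the only $\gamma$-maximizer under $\phi_i$ would be $x_i$.

Let $P_i$ be the law of a $Q$-round run under $\phi_i$, and let $n_i$ be the expected number of plays of $x_i$ under $P_0$. Then $\mathrm{KL}(P_0\|P_i)\le(n_i+Q\eta^2)/2$, which averages to at most $1/16$ over $i$. By Pinsker's and Jensen's inequalities, the average success probability is at most $1/s+\sqrt{1/32}<2/3$. This contradicts the definition of $Q$.

**2) Random designs remove overestimates.** For a client $u$ and a list $X$, define
$$V_u(X)=\{x:\ \text{some }\phi\in\mathcal F\text{ has }|\phi-f_u|\le\eta\text{ on }X\text{ and }\phi(x)>f_u(x)+2\gamma\}.$$
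By step 1, among any $J+1$ actions, fewer than $s$ lie in $V_u$ of the other $J$. Let $J=\lceil s/\gamma\rceil$, and let $X$ consist of $J$ independent draws from a distribution $q$. Exchangeability gives
$$\mathbb E\,q(V_u(X))\le s/(J+1)\le\gamma.\tag{12}$$

**3) The algorithm.** Fix a subproblem $(\mathcal D',c)$. Let $\lambda=\ln(ek)/\gamma$ and $m=\lceil2\lambda/\gamma\rceil$. Each client starts with the upper envelope $U_{u,1}\equiv1$.

In phase $r=1,\dots,m$, the server draws a list $X_r$ of $J$ independent actions from the distribution $q_r\propto\exp(\lambda(\bar U_r-c))$ on $\mathcal D'$. It plays each entry $O(\eta^{-2}\log(nmJ/\gamma))$ times. Client $u$ takes the pointwise supremum of all functions in $\mathcal F$ within $\eta/2$ of her empirical means on $X_r$, with $\sup\emptyset=0$. She sets $U_{u,r+1}$ to the minimum of this function and $U_{u,r}$.

The output is the first entry of a uniformly random phase.

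Each of the $mJ$ draws is $(2\lambda/n,0)$-DP. By (2), the algorithm is $(\varepsilon,\delta)$-DP for
$$n=\left\lceil\max\{6\lambda\Phi(mJ)/\varepsilon,\ 2\ln(2k)/\gamma^2\}\right\rceil .$$
The numbers of clients and rounds are as stated.

**4) Accuracy.** Let $Z_r$ be the normalizing constant of $q_r$. The envelopes are nonincreasing and lie in $[0,1]$, and $1-e^{-\lambda y}\ge y/2$ on $[0,1]$. Hence
$$\frac12\sum_r\mathbb E_{q_r}[\bar U_r-\bar U_{r+1}]\le\sum_r\left(1-\frac{Z_{r+1}}{Z_r}\right)\le\ln\frac{Z_1}{Z_{m+1}}\le\lambda.\tag{13}$$

With probability at least $1-\gamma/2$, all empirical means are accurate to within $\eta/2$. On this event, $U_{u,r}\ge f_u$ and $U_{u,r+1}\le f_u+2\gamma+\mathbf 1_{V_u(X_r)}$ for all $u$ and $r$.

The entropy of $q_r$ is at most $\ln k$, so $\max(\bar U_r-c)\le\mathbb E_{q_r}[\bar U_r-c]+\gamma$. On the event above, it follows that
$$\max(\bar f-c)-\mathbb E_{q_r}[\bar f-c]\le3\gamma+\mathbb E_{q_r}[\bar U_r-\bar U_{r+1}]+\frac1n\sum_uq_r(V_u(X_r)).$$
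By (12) and (13), the right side, averaged over $r$, has expectation at most $5\gamma$. The failure event adds at most $\gamma$, since gaps are at most 2. Passing from $\bar f$ to $f$ adds at most $\sqrt{2\ln(2k)/n}\le\gamma$.

The expected gap of the output is thus at most $7\gamma$, and Markov's inequality completes the proof. ∎
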